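# A SHORT CONVERGENCE PROOF FOR GRADIENT-TYPE DOMAIN DECOMPOSITION ALGORITHMS ON TWO NONMATCHING GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Gunzburger analyzed gradient iterations that couple two subdomain solvers through the flux on their interface. Their model is the Poisson equation with a piecewise constant coefficient on two subdomains, neither of them interior. They showed that one such iteration converges at a mesh-independent rate to a quasi-optimal limit, provided that the discrete flux lies in the trace space of one grid and the step sizes lie in a suitable interval. We give a shorter proof, based on a single lemma obtained by mollification. Of the finite element spaces it requires only a first-order approximation property and an inverse inequality at the interface. The $H^2$ regularity assumed in the original proof is not needed.

**Key words.** domain decomposition, nonmatching grids, gradient method, convergence, finite element

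**AMS subject classifications.** 65N55, 65N30, 65K10

## 1. Introduction

Nonoverlapping domain decomposition turns a boundary value problem into a problem for data on an interface. Once these data are known, each subdomain can be handed to its own solver. In the optimization-based approach [5, 8], the data are found by minimizing the mismatch between the subdomain solutions. Independently written solvers need not have matching grids, and one wants to know that this harms neither the accuracy nor the rate of convergence.

Du and Gunzburger [5] established this for a gradient iteration. They do not label a main theorem. We take it to be the result to which their lemmas lead, namely, mesh-independent geometric convergence [5, Theorem 3.6], together with the existence and error estimate for the limit [5, Theorems 3.3 and 3.4]. We prove these results in full, as well as the convergence of the three undiscretized iterations [5, Theorems 2.3–2.5]. We do not revisit the variants with Dirichlet control, interior subdomains, or nonlinear equations.

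The iteration is closely related to FETI methods for mortar discretizations; see, e.g., [9]. The algebraic part of our argument follows the FETI practice of obtaining the lower eigenvalue bound from a right inverse of the jump operator [11, 14], of which Park [12] gives a concise general account. For nonmatching grids, the work lies in bounding that right inverse. This is usually done by combining a discrete extension theorem with the fractional-order stability of an interface projection.

We replace both tools by Lemma 3.1. Its proof adapts the idea of Bramble and Scott [3] that approximation in one norm implies simultaneous approximation in weaker norms, and it ends with a correction step familiar from Fortin operators [6]. For Lagrange elements, the first estimate of the lemma is also known from quasi-interpolation [4, 13], which we do not use.

We first describe the model problem and treat the undiscretized iterations. We then turn to the finite element case and close by comparing our hypotheses and step sizes with those of [5].

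### 1.1. The model problem

Let a bounded Lipschitz domain $\Omega\subset\mathbf R^d$ be divided into two Lipschitz subdomains $\Omega_1,\Omega_2$ with interface $\Gamma_0$. Each $\Gamma_i=\partial\Omega_i\cap\partial\Omega$ has positive surface measure. Given $f\in L^2(\Omega)$ and a coefficient $a$ equal to a constant $a_i>0$ on $\Omega_i$, let $u$ be the weak solution of

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The algorithms seek the flux $g^*=a_1\,\partial u/\partial n_1$ on $\Gamma_0$.

### 1.2. Features of the proof

The argument saves work in three places. First, the finite element estimate needs no elliptic regularity, Aubin–Nitsche argument, interpolation of spaces, or discrete extension theorem. Second, we measure a flux error by the energy of the error it causes in the subdomains. The bounds in [5] for projections in negative norms and for the discrete Steklov–Poincaré operators and their inverses then drop out. Third, the discretization error follows from one orthogonality relation, without saddle point theory. No lemma or theorem of [5] is used.

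### 1.3. Notation

Let $V_i=\{v\in H^1(\Omega_i):v=0\text{ on }\Gamma_i\}$. On $V=V_1\times V_2$ set

$$a(v,w)=\sum_{i=1}^2a_i\int_{\Omega_i}\nabla v_i\cdot\nabla w_i,\qquad \|v\|^2=a(v,v),\qquad [v]=(v_1-v_2)|_{\Gamma_0}.$$

We regard $V_1$ and $V_2$, extended by zero, and $H_0^1(\Omega)=\{v:[v]=0\}$ as subspaces of $V$. The inner product and norm of $L^2(\Gamma_0)$ are written $(\cdot,\cdot)$ and $|\cdot|$.

The space $H_{00}^{1/2}$ consists of the traces on $\Gamma_0$ of functions in $H_0^1(\Omega)$. Its norm is $\|\lambda\|_{1/2}=\|\mathcal R\lambda\|$, where $\mathcal R\lambda\in H_0^1(\Omega)$ is the extension of least energy. We write $\mathcal R_i\lambda\in V_i$ for the restriction of $\mathcal R\lambda$ to $\Omega_i$. The dual space is $H^{-1/2}$, with pairing $(\cdot,\cdot)$. As in [5], the geometry is assumed regular enough that both $V_i$ have the trace space $H_{00}^{1/2}$, so that

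$$\|[v]\|_{1/2}\le\gamma\|v\|\qquad\forall v\in V. \tag{1.2}$$

We use the Friedrichs inequality on the strip $\Sigma_\epsilon=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\epsilon\}$ and the trace inequality (see [7, Chapter 1]):

$$\|v\|_{L^2(\Sigma_\epsilon)}\le C\epsilon\|v\|,\qquad |v|^2\le C\|v\|_{L^2(\Omega)}\|v\|\qquad\forall v\in H_0^1(\Omega),\ \epsilon>0. \tag{1.3}$$

Constants denoted by $C$ or $c$ are positive and independent of $\epsilon$ and of all mesh parameters.

## 2. Gradient iterations via Neumann control

For $g\in H^{-1/2}$, let $u(g)\in V$ solve the two subdomain problems

$$a(u(g),v)=\int_\Omega fv+(g,[v])\qquad\forall v\in V. \tag{2.1}$$

The exact flux is defined weakly by $(g^*,\lambda)=a(u,\mathcal R_1\lambda)-\int_{\Omega_1} f\,\mathcal R_1\lambda$. Since $v-\mathcal R_1[v]\in H_0^1(\Omega)$ for all $v\in V$, we have $u=u(g^*)$.

Put $Ng=u(g)-u(0)$, so that $a(Ng,v)=(g,[v])$. The choices $v=\mathcal R_1\lambda$ and $v=Ng$ give

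$$\|g\|_{-1/2}\le\|Ng\|\le\gamma\|g\|_{-1/2}. \tag{2.2}$$

With $Fg=[Ng]$, we therefore have an equivalent inner product on $H^{-1/2}$,

$$\langle g,w\rangle=a(Ng,Nw)=(g,Fw). \tag{2.3}$$

In the notation of [5], $F=\mathcal S_1^{-1}+\mathcal S_2^{-1}$. The three gradient iterations of [5, section 2] have the form

$$g_{n+1}=g_n-\alpha_nM[u(g_n)]. \tag{2.4}$$

As $[u]=0$, the error $e_n=g_n-g^*$ satisfies $e_{n+1}=(I-\alpha_nMF)e_n$.

### 2.1. The examples $M=I$ and $M=F$

Here $MF=F^p$ with $p=1$ or $2$, and Landweber's classical argument [10] applies. By (2.3), $F$ is injective and $\langle Fg,w\rangle=(Fg,Fw)$. Thus $F$ is self-adjoint and positive both on $L^2(\Gamma_0)$ and on $(H^{-1/2},\langle\cdot,\cdot\rangle)$. It is compact on both, because $H_{00}^{1/2}$ is compactly embedded in $L^2(\Gamma_0)$. Each space therefore has an orthonormal basis of eigenfunctions, and these lie in $L^2(\Gamma_0)$.

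Let $\theta$ exceed the norm of $F$ on $L^2(\Gamma_0)$, and let

$$0<\beta\le\alpha_n\le2/\theta^p. \tag{2.5}$$

Every eigenvalue $\mu$ lies in $(0,\theta)$. At each step, the corresponding coefficient of the error is multiplied by a number in the fixed interval $[1-2(\mu/\theta)^p,\,1-\beta\mu^p]\subset(-1,1)$. Each coefficient thus decreases in modulus to zero. Dominated convergence in Parseval's identity gives the following result.

**THEOREM 2.1.** *Let $M=F^{p-1}$ with $p=1$ or $2$, and assume (2.5). For every $g_0\in H^{-1/2}$, we have $g_n\to g^*$ in $H^{-1/2}$ and $u(g_n)\to u$ in $V$. If $e_0\in L^2(\Gamma_0)$, then also $|e_n|\to0$.*

### 2.2. The example $M=\mathcal S$

Define $\mathcal S$, the operator $\mathcal S_1+\mathcal S_2$ of [5], by $(\mathcal S\lambda,\mu)=a(\mathcal R\lambda,\mathcal R\mu)$. The form $\langle\mathcal SFe,w\rangle=(\mathcal SFe,Fw)$ is symmetric, and $\langle\mathcal SFe,e\rangle=\|Fe\|_{1/2}^2$. By (2.2) and (1.2),

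$$\|Ne\|^2=(e,Fe)\le\|Ne\|\,\|Fe\|_{1/2},\qquad\|Fe\|_{1/2}\le\gamma\|Ne\|.$$

Hence the spectrum of $\mathcal SF$ lies in $[1,\gamma^2]$.

If a self-adjoint operator $T$ has spectrum in $[1,L]$ and

$$0<\alpha_*\le\alpha_n\le\alpha^*<2/L, \tag{2.6}$$

then the norm of $I-\alpha_nT$ is at most

$$\rho=\max\{1-\alpha_*,\ \alpha^*L-1\}<1. \tag{2.7}$$

Since $Ne_n=u(g_n)-u$, we have proved the following.

**THEOREM 2.2.** *Let $M=\mathcal S$, and assume (2.6) with $L=\gamma^2$. Then $\|u(g_n)-u\|\le\rho^n\|u(g_0)-u\|$ for every $g_0\in H^{-1/2}$.*

## 3. Finite element iterations via Neumann control

Let $V_i^h\subset V_i$ be finite-dimensional spaces with mesh parameters $h_i$ and trace spaces $W_i=V_i^h|_{\Gamma_0}$. Put $V^h=V_1^h\times V_2^h$. We use the approximation property

$$\inf_{z\in V_i^h}\|v-z\|\le Ch_i\|v\|_{H^2(\Omega_i)}\qquad\forall v\in V_i\cap H^2(\Omega_i) \tag{3.1}$$

and the inverse inequality in the following form:

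$$\text{each }w\in W_i\text{ is the trace of some }z\in V_i^h\text{ with }\|z\|\le Ch_i^{-1/2}|w|. \tag{3.2}$$

Both are understood for $i=1,2$, and both hold in the setting of [5]; see section 3.3.

Let $\pi_i$ be the $L^2(\Gamma_0)$ projection onto $W_i$. For $\lambda\in L^2(\Gamma_0)$, let $\mathcal R_i^h\lambda$ be the element of $V_i^h$ of least energy with trace $\pi_i\lambda$. It depends linearly on $\lambda$.

**LEMMA 3.1.** *Assume (3.1). For every $\lambda\in H_{00}^{1/2}$ there is $z\in V_i^h$ such that*

$$\|z\|+h_i^{-1/2}|\lambda-z|\le C\|\lambda\|_{1/2}. \tag{3.3}$$

*If (3.2) also holds, then, with $K$ independent of the meshes,*

$$\|\mathcal R_i^h\lambda\|\le K\|\lambda\|_{1/2}. \tag{3.4}$$

*Proof.* Write $h=h_i$, and define on $H_{00}^{1/2}$ the seminorm

$$q(\lambda)=\min_{z\in V_i^h}\big(\|z\|+h^{-1/2}|\lambda-z|\big).$$

Let $\kappa$ be its supremum over $\|\lambda\|_{1/2}=1$. The choice $z=0$ shows that $\kappa$ is finite. We must bound it independently of $h$.

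Let $\|\lambda\|_{1/2}=1$, and extend $v=\mathcal R\lambda$ by zero outside $\Omega$. Let $b$ equal $v$ on $\Sigma_{2\epsilon}$ and zero elsewhere. With a standard mollifier $\varphi_\epsilon$ of radius $\epsilon$, set

$$v_\epsilon=\varphi_\epsilon*(v-b)\in C_0^\infty(\Omega).$$

Young's inequality and (1.3) give $\|D^k(\varphi_\epsilon*b)\|_{L^2}\le C\epsilon^{1-k}$ for $k=0,1,2$. Also, $\|v-\varphi_\epsilon*v\|_{L^2}\le C\epsilon$ and $\|D^k(\varphi_\epsilon*v)\|_{L^2}\le C\epsilon^{1-k}$ for $k=1,2$. Therefore

$$\|v-v_\epsilon\|_{L^2(\Omega)}\le C\epsilon,\qquad\|v_\epsilon\|\le C,\qquad\|v_\epsilon\|_{H^2(\Omega)}\le C/\epsilon,$$

and $|\lambda-v_\epsilon|\le C\epsilon^{1/2}$ by (1.3).

Let $y=v_\epsilon|_{\Omega_i}$, and let $z$ be its $a$-orthogonal projection onto $V_i^h$. On $\Gamma_0$, split $\lambda=z+(y-z)+(\lambda-y)$. By (1.2) and (3.1),

$$q(\lambda)\le\|z\|+\kappa\gamma\|y-z\|+h^{-1/2}|\lambda-y|\le C_0\Big(1+\kappa\,\frac h\epsilon+\sqrt{\frac\epsilon h}\Big),$$

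with $C_0$ independent of $\lambda$, $h$, and $\epsilon$. Choose $\epsilon=2C_0h$ and take the supremum over $\lambda$. This gives $\kappa\le2C_0(1+\sqrt{2C_0})$, which proves (3.3).

Finally, take $z$ from (3.3). Minimality of the energy and (3.2) give

$$\|\mathcal R_i^h\lambda\|\le\|\mathcal R_i^hz\|+\|\mathcal R_i^h(\lambda-z)\|\le\|z\|+Ch^{-1/2}|\lambda-z|\le K\|\lambda\|_{1/2}.\qquad\square$$

### 3.1. The discrete solution

Define $u^h(g)$ by (2.1) with $V^h$ in place of $V$, and put $N^hg=u^h(g)-u^h(0)$. As before,

$$a(N^hg,v)=(g,[v])\quad\forall v\in V^h,\qquad\|N^hg\|\le\gamma\|g\|_{-1/2}. \tag{3.5}$$

Let $P^h\subset L^2(\Gamma_0)$ be a finite-dimensional space of controls. The optimality system [5, (3.5)–(3.6)] asks for $g^h\in P^h$ and $U^h\in V^h$ with

$$U^h=u^h(g^h),\qquad(w,[U^h])=0\quad\forall w\in P^h. \tag{3.6}$$

Set $\eta=\max_{0\ne w\in P^h}|w|^2/\|w\|_{-1/2}^2$. This finite number depends only on $P^h$.

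**THEOREM 3.2.** *Assume (3.1) and one of the following conditions:*

*(a) $P^h=W_1$ or $W_2$, and (3.2) holds;*

*(b) $\min\{h_1,h_2\}\le c/\eta$, where $c$ is a sufficiently small constant independent of $P^h$.*

*Then (3.6) has a unique solution, and*

$$\|u-U^h\|+\|g^*-g^h\|_{-1/2}\le C\Big(\inf_{v\in V^h}\|u-v\|+\inf_{w\in P^h}\|g^*-w\|_{-1/2}\Big). \tag{3.7}$$

*Proof.* We first show that

$$\|w\|_{-1/2}\le C\|N^hw\|\qquad\forall w\in P^h. \tag{3.8}$$

In case (a), number the subdomains so that $P^h=W_1$. For $\lambda\in H_{00}^{1/2}$,

$$(w,\lambda)=(w,\pi_1\lambda)=a(N^hw,\mathcal R_1^h\lambda)\le\|N^hw\|\,\|\mathcal R_1^h\lambda\|. \tag{3.9}$$

Thus (3.4) gives (3.8) with $C=K$. In case (b), take $z$ from (3.3) on the side with the smaller $h_i$. Then

$$(w,\lambda)=(w,z)+(w,\lambda-z)\le C\big(\|N^hw\|+\sqrt{h_i\eta}\,\|w\|_{-1/2}\big)\|\lambda\|_{1/2},$$

and (3.8) follows once $C\sqrt{h_i\eta}\le1/2$.

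By (3.8), $\langle g,w\rangle_h=a(N^hg,N^hw)$ is an inner product on $P^h$. Problem (3.6) reads $\langle g^h,w\rangle_h=-(w,[u^h(0)])$ for all $w\in P^h$, so it has a unique solution.

Now fix $w\in P^h$, and put $e=g^h-w$ and $r=u-u^h(w)$. Then $u-U^h=r-N^he$. Since $(e,[u-U^h])=0$,

$$\|N^he\|^2=(e,[N^he])=(e,[r])\le\gamma\|e\|_{-1/2}\|r\|.$$

With (3.8), this yields $\|N^he\|+\|e\|_{-1/2}\le C\|r\|$. Moreover, $r=(u-u^h(g^*))+N^h(g^*-w)$, and $u^h(g^*)$ is the orthogonal projection of $u$ onto $V^h$. Hence

$$\|r\|\le\inf_{v\in V^h}\|u-v\|+\gamma\|g^*-w\|_{-1/2}.$$

The triangle inequality gives (3.7). $\square$

Condition (b) is of the kind introduced by Babuška [1], and the way it is used resembles Verfürth's argument [15]. For the reduction to a positive definite problem for the flux, compare [2].

### 3.2. The discrete iteration

Let $\pi$ be the $L^2(\Gamma_0)$ projection onto $P^h$. Define $F^h$ and $M^h$ on $P^h$ by

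$$F^hg=\pi[N^hg],\qquad(M^hg,w)=\sum_{i=1}^2a(\mathcal R_i^hg,\mathcal R_i^hw)\quad\forall w\in P^h.$$

The gradient algorithm [5, (3.9)–(3.10)] is

$$g_{n+1}=g_n-\alpha_nM^h\pi[u^h(g_n)]. \tag{3.10}$$

Assume (3.1), (3.2), and $P^h=W_1$; the case $P^h=W_2$ is symmetric. By (3.6), the error $e_n=g_n-g^h$ satisfies $e_{n+1}=(I-\alpha_nT)e_n$, where $T=M^hF^h$.

Since $\langle g,w\rangle_h=(g,F^hw)$, the form $\langle Te,w\rangle_h=(M^hF^he,F^hw)$ is symmetric. With $j=F^he$,

$$\langle Te,e\rangle_h=\|\mathcal R_1^hj\|^2+\|\mathcal R_2^hj\|^2.$$

Now $\mathcal R_1^hj=\mathcal R_1^h[N^he]$, and $j$ is the trace of this function. Therefore

$$\|N^he\|\le\|\mathcal R_1^hj\|\le\gamma K\|N^he\|,\qquad\|\mathcal R_2^hj\|\le\gamma K\|\mathcal R_1^hj\|.$$

The first inequality is (3.9) with $w=e$ and $\lambda=[N^he]$. The other two follow from (3.4) and (1.2). Thus $T$ is self-adjoint for $\langle\cdot,\cdot\rangle_h$, with eigenvalues between $1$ and $\gamma^2K^2(1+\gamma^2K^2)$. Applying (2.7), and then (3.5) and (3.8), we obtain the main result.

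**THEOREM 3.3.** *Assume (3.1) and (3.2), and let $P^h=W_1$ or $W_2$. The eigenvalues of $M^hF^h$ lie in $[1,L]$, where $L=\gamma^2K^2(1+\gamma^2K^2)$ is independent of $h_1$ and $h_2$. Let the step sizes satisfy (2.6) with this $L$, or with any other upper bound for the eigenvalues. Then, for every $g_0\in P^h$, the iterates (3.10) satisfy*

$$\|u^h(g_n)-U^h\|\le\rho^n\|u^h(g_0)-U^h\|,\qquad\|g_n-g^h\|_{-1/2}\le\gamma K\rho^n\|g_0-g^h\|_{-1/2},$$

*with $\rho<1$ given by (2.7).*

### 3.3. Comments on the hypotheses and the step sizes

We finish by checking that Theorems 3.2 and 3.3 contain the corresponding statements of [5].

*The finite element spaces.* Property (3.1) is the first-order case of the approximation assumption in [5]. That paper also assumes $\|w\|_{1/2}\le Ch_i^{-1/2}|w|$ on $W_i$, and it takes as known the equivalence $\|\mathcal R_i^hw\|\sim\|w\|_{1/2}$. Together these imply (3.2).

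No extension theorem is needed to verify (3.2) for Lagrange elements of fixed degree on shape-regular meshes. Let $\phi_x$ be the basis function of a free interface node $x$, and let $\delta_x$ be the local mesh size. Scaling gives $|\phi_x|^2\le C\delta_x^{d-1}$ and $\|\phi_x\|_{1/2}^2\ge c\,\delta_x^{d-2}$, so the inverse inequality of [5] forces $\delta_x\ge ch_i$. Extend $w\in W_i$ by setting all other nodal values to zero. The resulting function $z=\sum_xw(x)\phi_x$ satisfies

$$\|z\|^2\le C\sum_x\delta_x^{d-2}w(x)^2\le Ch_i^{-1}\sum_x\delta_x^{d-1}w(x)^2\le Ch_i^{-1}|w|^2.$$

*The control space.* Case (a) of Theorem 3.2 gives [5, Theorem 3.4]. Case (b) gives [5, Theorem 3.3], with an explicit smallness condition. If $P^h$ has mesh parameter $h_0$ and satisfies $|w|\le Ch_0^{-1/2}\|w\|_{-1/2}$, then it suffices that $\min\{h_1,h_2\}\le ch_0$.

*The step sizes.* The range in [5, Theorem 3.6] is $0<\alpha_*\le\alpha_n\le\alpha^*<2c_1/c_2$, where the positive constants $c_1,c_2$ satisfy

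$$c_1\big(w,(M^h)^{-1}w\big)\le(w,F^hw),\qquad(F^hw,M^hF^hw)\le c_2\big(w,(M^h)^{-1}w\big)\qquad\forall w\in P^h.$$

On an eigenvector of $T$ with eigenvalue $\mu$, these inequalities say that $c_1\le\mu$ and $\mu^2\le c_2$. Hence $\mu\le c_2/c_1$. Theorem 3.3 therefore applies with $L=c_2/c_1$ and covers every sequence of step sizes allowed there.
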